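# The Hyperscalable Pull Policy, Started Empty, Can Exceed Its Predicted Maximum Queue Length by Any Amount

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the hyperscalable pull policy, servers occasionally report their queue length and each job joins a server with the lowest estimate. Hellemans, Kielanski and Van Houdt used the cavity method to predict a maximum queue length that does not depend on the job size distribution. They conjectured that the method is exact for many servers. We disprove this conjecture.

Let $\delta_1$ be the probability of an update at a service completion, and let the overall update rate $\delta$ lie in $(1/(2-\delta_1),1)$. For $\delta_1\in[1/2,1)$ and any $n\ge2$, we construct a load below one and a hyperexponential job size distribution for which the predicted *maximum* queue length is $2$. With high probability, the system started empty nevertheless has *mean* queue length above $n$, from a fixed time until a time exponential in the number of servers. The prediction also fails in steady state. For every $\delta_1\in[0,1)$ we give an example with three phases and predicted maximum $2$, in which a non-vanishing expected fraction of the servers holds at least $3$ jobs.

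## 1 Introduction

A dispatcher in a large cluster cannot afford to query servers for every job. Van der Boor, Borst and van Leeuwaarden [2] showed how to work with less than one message per job: the dispatcher stores an upper bound on each queue length, refreshes it now and then, and assigns jobs greedily. For exponential job sizes, the fixed point of their fluid limit has bounded support. Water filling [12] and resource pooling [10] share this feature.

Hellemans, Kielanski and Van Houdt [6] extended these bounds to phase-type job sizes and added a *pull* policy, in which the servers initiate the updates. It is the most attractive of their four policies, because its bound ignores the job size distribution and can stay finite as the load tends to one. Their results concern the queue at the cavity. That this queue describes the real system is their conjecture, which they support by simulation.

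Hyperexponential job sizes would seem to be a safe case, as they have a decreasing hazard rate. For such job sizes the cavity method is exact for SQ($d$) [4], and Join-Idle-Queue has vanishing wait [8]. Several mean field models with hyperexponential job sizes also have a globally attracting fixed point [11].

We show that the conjecture fails for the pull policy within this class. For a range of update parameters, no bound that depends only on these parameters holds for the system started empty, not even on the mean queue length.

Oscillations are known in other large queueing systems. Rybko, Shlosman and Vladimirov [7] found them in a closed network with priorities, and Stolyar and Yudovina [9] found unstable equilibria for flexible server pools. Delays can also destabilize load balancing; see [1] and its references. Bramson [3] obtained large workloads under shortest-queue routing by combining job sizes on many scales with a specially designed service discipline. Here the servers are identical and FCFS, and the policy is exactly that of [6]. We only choose the load and the job sizes, so as to create nested oscillations that each add one job to the queues. Our steady-state argument borrows the comparison of entry and exit costs from Freidlin and Wentzell [5].

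Section 2 defines the model and Section 3 states the results. In Section 4 we derive a deterministic description of the system near critical load, which we analyze in Section 5. Section 6 returns to the system with $N$ servers, and Section 7 lists open questions.

## 2 Model Description

There are $N$ FCFS servers of unit speed. Jobs arrive as a Poisson process of rate $\lambda N$, with $\lambda<1$, and have i.i.d. sizes of mean one. Each server has a queue length $q$ and an estimate $e\ge q$. The pull policy works as follows.

- An arriving job joins a server chosen uniformly among those with the lowest estimate. Both $q$ and $e$ increase by one.
- After a service completion the server sends an update with probability $\delta_1$, which sets $e=q$.
- An idle server sends updates at rate $\delta_0$.

The overall update rate is $\delta=\lambda\delta_1+(1-\lambda)\delta_0$. The system is *empty* if $q=e=0$ at all servers. We write $\bar Q_N(t)$ for the average of the $N$ queue lengths.

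By [6, Section 6], the queue at the cavity has maximum length $\lceil\tilde m\rceil$ for every phase-type distribution, where
$$\tilde m=\frac{\log(1-\lambda\delta_1/\delta)}{\log(1-\delta_1)}\qquad(\tilde m=\lambda/\delta\text{ if }\delta_1=0).$$
Throughout we assume
$$0\le\delta_1<1,\qquad 1/(2-\delta_1)<\delta<1.\tag{1}$$
Then $\lceil\tilde m\rceil=2$ for all $\lambda\in(\delta,1)$.

## 3 Main Results

**Theorem 1.** *Assume (1) and let $n\ge2$. If $n\ge 3$, assume also $\delta_1\ge1/2$. There exist $\lambda\in(\delta,1)$, a hyperexponential job size distribution of order $n+1$, and constants $T,c>0$ such that, for all large $N$, the system started empty satisfies*
$$\mathbb P\big(\bar Q_N(t)>n\text{ for all }t\in[T,\exp(cN)]\big)\ge1-\exp(-cN).$$

**Theorem 2.** *Assume (1). There exist $\lambda\in(\delta,1)$ and a hyperexponential job size distribution of order $3$ such that any stationary distributions $\pi_N$ satisfy*
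$$\liminf_{N\to\infty}\ \mathbb E_{\pi_N}[\text{fraction of servers with }q\ge3]>0.$$

In both theorems the load and the job size distribution do not depend on $N$. The load is close to one and depends on $n$.

The mechanism is as follows. Call $e-q$ the *offset* of a server. It counts the completions since the last update, and it is constant during a service. When idle servers become scarce, each update is followed by more assignments, so long jobs start at larger offsets. For a given estimate, fewer jobs then wait behind them. These jobs start elsewhere instead, some of them are long, and idle servers become scarcer still.

This feedback produces bursts in which the lowest estimate rises briefly. A server occupied by a much longer job keeps what it receives in a burst, so many bursts lift all such servers by one level. These servers then produce a slower burst of their own, one level higher, and so on.

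## 4 Critically loaded system

Put $\kappa=1-\delta_1$, $\gamma=1-\delta$ and
$$h_\ell=\sum_{k<\ell}\kappa^k,\qquad d_\ell=1-\frac1{h_\ell}=\kappa-\frac{\kappa^\ell}{h_\ell},\qquad\bar P=\frac1{h_n}\sum_{k<n}k\kappa^k .$$
Then $d_1=0$, and (1) says that $0<\gamma<d_2\le 1/2$. We have $\bar P<1$ if $\kappa\le1/2$ or $n=2$. Let
$$g=(d_2-\gamma)/2,\qquad\omega=\min(d_2,1-\bar P)/(20n).$$

### 4.1 Job sizes and state description

Fix positive $a_1,\dots,a_n$ and $\rho_1,\dots,\rho_n$ with $\sum\rho_i=1$; they are chosen in Section 5.1. Let $a=\sum a_i$ and $\mu_i=a_i/\rho_i$. For small $\varepsilon>0$ we take
$$\delta_0=1/\varepsilon,\qquad\lambda=1-\varepsilon(\delta-\delta_1)/(1-\varepsilon\delta_1),$$
so that the overall update rate is $\delta$.

With probability $\varepsilon a_i$ a job is *long of type $i$*, and is exponential with mean $(1-\varepsilon^2)/(\varepsilon\mu_i)$. Otherwise it is *short*, and is exponential with mean $\varepsilon^2/(1-\varepsilon a)$. The mean size is one. The type is drawn when service starts.

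From now on, time is measured in units of $1/\varepsilon$, all counts are divided by $N$, and $N\ge\varepsilon^{-3}$. Let $I$ be the number of idle servers, $y$ the number of waiting jobs and $b_i$ the number of servers serving type $i$. Define
$$d=\kappa-I/\varepsilon,\qquad\beta_i=\big(b_i-\lambda(1-\varepsilon^2)\rho_i\big)/\varepsilon,\qquad\bar y_i=y+\beta_i/a_i .$$
Among the servers serving type $i$, let $\rho_iw_{i,\ell}$ be the number with $e\ge\ell$, and let $\rho_ip_i$ be the sum of the offsets.

We only follow the system until an estimate rises above $n+1$. This cannot happen while $w_{n-1,n+1}<1-\omega$ and $b_{n-1}=\rho_{n-1}+O(\varepsilon)$, because some server then has $e\le n$. In Section 6.3, up to $\varepsilon^3N$ servers may initially have $e>n+1$. They receive no jobs, and we omit them from all counts until $e\le n+1$. This alters each balance equation by $O(\varepsilon^3)$ in total.

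Classify the transitions by the state ($q$, $e$, type in service) of the affected server before and after the jump. Write $\hat X$ for the compensator of a counting process $X$, and $\Delta$ for an increment. A sample path is *$\tau$-quiet* if, over every interval of length at most one:

- **(Q1)** $|\Delta X-\Delta\hat X|\le\tau(\varepsilon+\Delta\hat X)$ for each class of transitions;
- **(Q2)** $|\Delta X-\Delta\hat X|\le\tau$ for all arrivals and for all service starts, and $|\Delta X-\Delta\hat X|\le\tau\varepsilon$ for the starts and for the completions of each long type.

**Lemma 3.** *There is $c>0$, independent of $\tau$ and $\varepsilon$, such that for large $N$ and any initial state, a path of length $2$ fails to be $\tau$-quiet with probability at most $\exp(-c\tau^2\varepsilon^2N)$.*

*Proof.* Each $NX$ is a unit Poisson process evaluated at $N\hat X\le CN/\varepsilon^3$. A Chernoff bound and a union bound over integer endpoints show that (Q1) fails with probability at most $CN^2\varepsilon^{-6}\exp(-c\tau^2\varepsilon N)$. The number of starts is at most the number of arrivals plus $n+1$. So under (Q1) the compensators in (Q2) are at most $C/\varepsilon$ and $C$, respectively. A second Chernoff bound gives the claim. ∎

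The number of starts equals the number of arrivals minus $\Delta y$, and a start is of type $i$ with probability $\varepsilon a_i$. Hence (Q2) gives, over intervals of length at most one,
$$\Delta\beta_i=-a_i\Delta y-\frac{\mu_i}{1-\varepsilon^2}\int\beta_i+O(\tau+\varepsilon).\tag{2}$$
Thus $\bar y_i$ is an exponential moving average of $y$, up to an error $O(\tau+\varepsilon)$.

### 4.2 Limit paths

A *limit path* consists of continuous functions $\beta_i,p_i,w_{i,\ell}$ with
$$1=w_{i,1}\ge\dots\ge w_{i,n+1}\ge0,\qquad w_{n-1,n+1}\le1-\omega,\qquad0\le p_i\le\sum_{\ell\ge2}w_{i,\ell},$$
that satisfy (L1)–(L5) below. Here
$$d=\gamma+\sum_i\beta_i,\qquad y=\sum_i\rho_i\Big(\sum_{\ell\ge2}w_{i,\ell}-p_i\Big),\tag{3}$$
and $m(t)\le n$ is the largest $\ell$ such that $w_{i,\ell}(t)=1$ for all $i$.

- **(L1)** $(\beta_i+a_iy)'=-\mu_i\beta_i$.
- **(L2)** $p_i'=\mu_i(P-p_i)$ for a function $P$ with $d^+\le P\le\min(nd^+,\bar P)$. Moreover, $P=d^+$ when $m\le2$ or $d<d_2$.
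- **(L3)** The *inflow* $U_{i,\ell}=\rho_i(w_{i,\ell}+\mu_i\int w_{i,\ell})$, $\ell\ge2$, is nondecreasing. It is constant while $d<d_{\ell-1}$.
- **(L4)** $d\le d_m$.
- **(L5)** If $\sum_{i>j}\rho_i(1-w_{i,\ell})\ge\theta>0$ on an interval, then $\theta\,\Delta U_{j,\ell}\le\rho_j\sum_{i>j}\Delta U_{i,\ell}$ on it.

**Proposition 4.** *Consider $\tau$-quiet paths with $\tau,\varepsilon\to0$, on intervals whose endpoints converge to $t_-<t_+$, possibly infinite. Suppose that the estimates are at most $n+1$, that $w_{n-1,n+1}\le1-\omega+o(1)$, and that the $\beta_i$ are locally bounded. Then a subsequence converges to a limit path, locally uniformly on $(t_-,t_+]$.*

*Proof.* Increments are over $(s,t]$ with $t-s\le1$, and $E$ denotes any term that is uniformly $o(\varepsilon+(t-s)/\varepsilon)$.

*Step 1: balance equations.* Let $R$ be the number of jobs at servers that serve a short job. It grows only through arrivals and long completions, while short completions reduce it at rate at least $R/(C\varepsilon^3)$. So $\Delta R\le-(t-s)/\varepsilon+o(\varepsilon)$ while $R\ge C'\varepsilon^2$, and $R=o(\varepsilon)$ after a time $O(\varepsilon)$. It follows that (3) holds up to $o(1)$.

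Let $S_k$ be the number of starts at offset $k$, and $S=\sum S_k$. A job that starts in $(s,t]$ arrived in this interval, or is counted in $R(s)$, or waited behind a long job that ends in it. So $S\le(t-s)/\varepsilon+E$. The numbers of long starts and long completions are $E$, so there are $S_k+E$ completions from offset $k$.

Each completion is followed by a start or by an idle period. The number $X_k$ of idle servers with offset $k$ therefore satisfies
$$\begin{aligned}\Delta X_0&=(1-\kappa)S-S_0+\varepsilon^{-2}\textstyle\int(I-X_0)+E,\\ \Delta X_k&=\kappa S_{k-1}-S_k-\varepsilon^{-2}\textstyle\int X_k+E\qquad(k\ge1).\end{aligned}\tag{4}$$

*Step 2: intervals on which $d\le d_\ell-\eta$, for fixed $\eta>0$.* Let $V=\sum_{k<\ell}h_{\ell-k}X_k$. Since $h_k-\kappa h_{k-1}=1$, (4) gives
$$\Delta V\ge\varepsilon^{-1}\int\big(h_\ell(d_\ell-d)-V/\varepsilon\big)+E.$$
So $V$ reaches $\eta\varepsilon/2$ within time $O(\varepsilon^2)$ and then stays positive. Apart from the $O(\varepsilon)$ jobs that arrive in this initial time, no job is sent to a server with $e\ge\ell$.

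Hence there are only $O(1)$ starts at servers with $e>\ell$, and $O(\varepsilon)$ of them are long. Thus $S_k=O(1)$ for $k\ge\ell$, and the inflow into $w_{i,k}$ is $o(1)$ for $k>\ell$.

*Step 3: intervals on which at least $\theta>0$ servers serve a long job and have $e\le\ell$.* No job is sent to a server with $e>\ell$. A job sent to a server with $e=\ell$ joins a long job with probability at least $\theta$. Only $O(1)$ jobs can join long jobs, so only $O(1)$ jobs are sent to servers with $e=\ell$.

Again there are $O(1)$ starts with $e>\ell$, and $O(\varepsilon)$ of them are long. So $S_k=O(1)$ for $k\ge\ell$. Up to $o(1)$, the inflow into $w_{i,\ell+1}$ consists of assignments to servers with $e=\ell$. Uniform tie breaking divides these among the types in proportion to their numbers of servers with $e\le\ell$. This gives (L5) in the limit.

*Step 4: subsequential limits.* Up to $o(1)$, the functions $w_{i,\ell}+Ct$ are nondecreasing, and $p_i$ and $\beta_i+a_iy$ are Lipschitz. By Helly's theorem a subsequence converges at all continuity points of the limit. We may also assume that $\varepsilon S_k\to\int_s^tf_k$. Then $\sum f_k=1$, and (4) yields
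$$f_k\le\kappa f_{k-1},\qquad f_0\le1-d.$$
Near a time with $m=\ell$, Step 3 gives $f_k=0$ for $k\ge\ell$. So $1\le h_\ell(1-d)$, which is (L4).

*Step 5: continuity.* Suppose some $w_{i,k}$ jumps at $t$, so that $d(t+)<d(t-)$. At $t_+$ we read $d(t+)$ as the limit of the final values. Let $\ell=m(t-)$, so that $d(t-)\le d_\ell$. For some $\eta>0$, the approximating paths have intervals shrinking to $t$ on which $d$ falls by $\eta$ while staying below $d_\ell-\eta$.

On these intervals $w_{i,k}$ grows by $o(1)$. For $k>\ell$ this is Step 2, and for $k\le\ell$ it holds because $w_{i,k}(t-)=1$. This is impossible, as $d+ay$ is Lipschitz up to $o(1)$. So the limit is continuous and the convergence is locally uniform. Now (L1) follows from (2), and (L3) from Step 2.

*Step 6: offsets.* While $X_0>0$, every arriving job starts at offset $0$, so $\Delta X_0\le\varepsilon^{-1}\int(-d-X_0/\varepsilon)+E$. Hence $X_0/\varepsilon\le(-d)^++o(1)$, and (4) gives $f_0=1-d^+$.

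Types are independent of offsets, so $p_i'=\mu_i(P-p_i)$ with $P=\sum kf_k$. The sequence $f_k/\kappa^k$ is nonincreasing and vanishes for $k\ge n$, which gives the bounds on $P$. If $m\le2$ or $d<d_2$, then $f_k=0$ for $k\ge2$, so $P=d^+$. ∎

## 5 Analysis of the limit paths

In this section $C$ denotes constants that depend only on $n$, $\delta$ and $\delta_1$. Differential inequalities are meant in integrated form.

### 5.1 Choice of the parameters

We choose, in this order,
$$a_n\text{ small},\quad\rho_{n-1}\text{ small},\quad a_{n-1}\text{ large},\quad\dots,\quad\rho_1\text{ small},\quad a_1\text{ large}.$$
Each is taken as extreme as needed in terms of the earlier ones, and only finitely many conditions arise. We put $\rho_n=1-\sum_{i<n}\rho_i$ and $\rho_0=0$.

The function $G(z)=\sum_ia_i/(z+\mu_i)$ has one zero $-\sigma_r$ with $\mu_{r+1}<\sigma_r<\mu_r$ for each $r<n$. Hence
$$\frac1{zG(z)}=\frac1a+\sum_{r=1}^n\frac{c_r}{z+\sigma_r},\tag{5}$$
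where $\sigma_n=0$, $c_n=1$, and $1/c_r=\sigma_r\sum_ia_i(\mu_i-\sigma_r)^{-2}$ for $r<n$.

For $\sigma$ of order $a_{r+1}/\rho_r$, the terms $i\le r$ of $G(-\sigma)$ sum to about $\rho_r$, and the others to about $-a_{r+1}/\sigma$. So, with arbitrarily small relative errors,
$$\sigma_r\approx a_{r+1}/\rho_r,\qquad c_r\approx1/\rho_r\qquad(r<n).$$
In particular, $a_{j+1}+c_{j+1}\ll c_j\ll a_j$ and $\mu_{j+1}\ll\sigma_j\ll\mu_j$ for $j<n$.

Define $\zeta_r=\gamma+\sum_i\beta_i\sigma_r/(\sigma_r-\mu_i)$, so that $\zeta_n=\gamma$. Using (L1), the identity $G(-\sigma_r)=0$ for $r<n$, and the fact that (5) vanishes at $z=-\mu_i$, we find
$$\zeta_r'=\sigma_r(d-\zeta_r),\qquad(y+d/a)'=\sum_{r=1}^nc_r(\zeta_r-d).\tag{6}$$
We further use
$$W_i=\sum_{\ell\ge3}w_{i,\ell},\qquad H_i=\sum_{\ell\ge i+2}w_{i,\ell},\qquad x_i=W_i+d_2-p_i,\qquad u=\sum_i\rho_i(1-w_{i,2}),$$
$$Z_j=\frac da+\sum_{r<j}\frac{c_r}{\sigma_r}\zeta_r,\qquad F_j=\sum_{r\ge j}c_r(\zeta_r-d),\qquad Y_j=\sum_{i\le j}\rho_ix_i-u+Z_j .$$
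Then $y=\sum\rho_ix_i-u+1-d_2$, and (6) gives
$$(y+Z_j)'=F_j.\tag{7}$$
By (L4), $u=0$ when $d>0$. While $0\le d<d_2$ we have $x_i'=\mu_i(d_2-d-x_i)$. Therefore
$$d'/a=\sum_rc_r(\zeta_r-d)+\sum_ia_i(x_i+d-d_2)\qquad\text{while }0<d<d_2.\tag{8}$$

### 5.2 Regular paths

Write $\zeta^-=\max(-\zeta,0)$. A state is *regular* if
$$d\ge0,\qquad\zeta_r\le1,\qquad\sum_rc_r\zeta_r^-\le\gamma/4,\qquad p_i\le\min(\bar P,d_2+\bar PW_i),\qquad\bar y_i\le n,$$
and $\bar y_i\ge0$ for $i<n$.

**Lemma 5.** *A limit path that is regular at some time stays regular. A bounded limit path on $(-\infty,t]$ is regular and has $\zeta_r\ge0$. On a regular path:*

1. *$\exp(\mu_it)x_i$ is nondecreasing, and $x_i\ge(1-\bar P)W_i$.*
2. *For $j<n$, we have $-\rho_{j-1}\le Z_j\le2/a_j$ and $Y_j'\le F_j+\sum_{i>j}a_ix_i$.*
3. *$\zeta_{n-1}\le\gamma+g$. If $\bar y_n\ge-1$, then also $\zeta_{n-1}\ge\gamma/2$.*

*Proof.* By (L3), $\exp(\mu_it)W_i$ is nondecreasing. Its derivative is at least $\mu_i\exp(\mu_it)$ almost everywhere on $\{m\ge3\}$, where $w_{i,3}=1$. On $\{m\le2\}$ we have $P\le d_2$. So $\exp(\mu_it)(\bar PW_i+d_2-p_i)$ is nondecreasing. Moreover, $p_i$, $\bar y_i$ and $\zeta_r$ are moving averages of $P\le\bar P$, of $y\in[0,n]$ and of $d\le1$. This proves item 1 and reduces both regularity claims to $d\ge0$.

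While $d<0$ we have $y'=-\sum a_i(\sum_{\ell\ge2}w_{i,\ell}-p_i)\le0$, so $d'/a\ge\sum c_r(\zeta_r-d)$. Hence $d$ cannot become negative after a time at which $d\ge0$ and $\sum c_r\zeta_r^-<\gamma$. Suppose that a bounded path on $(-\infty,t]$ has $\inf d=-\eta<0$. Then $\zeta_r\ge-\eta$, so $d'\ge a\gamma/2$ whenever $d$ is close enough to $-\eta$. Going backward in time, $d$ passes below $-\eta$, a contradiction.

Item 2 follows from $c_r/\sigma_r\approx1/a_{r+1}$, from (7) and from item 1. For item 3, write $\beta_i=a_i(\bar y_i-y)$. Each term $i<n$ in the definition of $\zeta_{n-1}$ has modulus at most $C\rho_i\sigma_{n-1}\le Ca_n$. The term $i=n$ is at most $Ca_n$, and it is at least $-Ca_n$ if $\bar y_n\ge-1$. ∎

In the rest of Section 5, all paths are regular and satisfy $H_i\le\omega$ for all $i<n$ at their initial time.

### 5.3 Locks and resets

The next three lemmas show that a burst which reaches a new level cannot stop halfway. Let $1\le j<n$ and $D_j=\sum_{r<j}c_r(d_2-\zeta_r)^+$. A state is *$j$-locked* if
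$$d\ge d_2\qquad\text{and}\qquad D_j\le(1-\alpha)a_jx_j.$$
Here $\alpha>0$ is a small constant, fixed in Lemma 7. Put $x_j^*=3c_j/(\alpha a_j)$, which is small.

**Lemma 6.** *A $j$-locked path stays $j$-locked as long as $x_j\ge x_j^*$.*

*Proof.* While $d\ge d_2$, the term $r$ of $D_j$ decays at rate at least $\sigma_r>\mu_j$, whereas $x_j$ decays at rate at most $\mu_j$. So the second condition persists. In a locked state with $d=d_2$, the right side of (8) is at least $\alpha a_jx_j-2c_j>0$. So $d$ cannot pass below $d_2$. ∎

**Lemma 7.** *For $j<n$, the path is $j$-locked whenever (a) $d\ge d_{j+1}$ or (b) $H_j>\omega$. Moreover, $w_{n-1,n+1}<1-\omega$ at all times.*

*Proof.* Claim (a) is trivial for $j=1$. For each $j$, (a) implies (b). Indeed, by (L3), $H_j$ can increase only when $d\ge d_{j+1}$. While $H_j\ge\omega$ we have $x_j\ge(1-\bar P)\omega>x_j^*$, so Lemma 6 applies.

Now let $2\le j\le n$, assume (b) for $j-1$, and suppose that $w_{j-1,j+1}(t)\ge1-\omega$. Let $s$ be the last time before $t$ with $H_{j-1}=\omega$. Then $d\ge d_2$ and $u=0$ on $[s,t]$. Also
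$$x_{j-1}(s)\le j-2+\omega+d_2,\qquad x_{j-1}(t)\ge(j-1)(1-\omega)+d_2-\bar P.$$
By the choice of $\omega$ and Lemma 5,
$$\omega\rho_{j-1}\le Y_{j-1}(t)-Y_{j-1}(s)\le\int_s^t\big(a_jx_j+Cc_j-c_{j-1}(d_2-\zeta_{j-1})\big).\tag{9}$$
For $j=n$ the integrand is negative, because $\zeta_{n-1}\le d_2-g$. This proves the last claim.

Let $j<n$ and $d(t)\ge d_{j+1}$. Then $m(t)\ge j+1$, so (9) holds and $X:=a_jx_j(t)\ge a_jd_2$. The integrand in (9) is at most $Cc_{j-1}$, so $t-s\ge\rho_{j-1}^2/C$. This is long enough to give $D_{j-1}(t)\le1$.

Suppose the state at $t$ is not $j$-locked. Then $c_{j-1}(d_2-\zeta_{j-1}(t))\ge(1-2\alpha)X$. Write $\sigma=\sigma_{j-1}$, and follow $\zeta_{j-1}$ and $x_j$ backward in time. At time $t-v$ the integrand is at most
$$X\big((1+\alpha)\exp(\sigma v/2)-(1-2\alpha)\exp(\sigma v)\big).$$
This is at most $C\alpha X$, and it is positive only for $\sigma v\le C\alpha$. So the integral is at most $C\alpha^2X/\sigma\le C\alpha^2\rho_{j-1}$, with $C$ independent of $\alpha$. We fix $\alpha$ with $C\alpha^2<\omega$, which contradicts (9). ∎

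A time is a *$j$-reset* if
$$a_ip_i\le\gamma/(40n)\ \text{ and }\ H_i\le\omega\quad(i\le j),\qquad\zeta_r\le\gamma\quad(r<j).$$
It is *strict* if all these inequalities are strict.

**Lemma 8.** *If the path is $j$-locked at $t_1$, and $\zeta_j\le\gamma+g$ from then on, then a strict $j$-reset occurs before $t_1+C\rho_j^2$.*

*Proof.* By Lemma 5,
$$Y_j'\le c_j(d_2-d-g/2).\tag{10}$$
Let $t_2$ be the first time from $t_1$ on with $x_j\le x_j^*$. Until $t_2$ we have $d\ge d_2$, $u=0$ and $|Y_j|\le C\rho_j$. So $t_2\le t_1+C\rho_j^2$. Also $Y_j(t_2)\le C/a_j$.

Let $t_3$ be the first time after $t_2$ with $u=5/a_j$, and let $K\ge1$ be a constant. For $t_2\le t\le\min(t_3,t_2+K/\mu_j)$, (10) gives
$$\rho_jx_j\le Y_j+u+\rho_{j-1}\le CK/a_j.$$
Thus $x_j$ is small and $W_j<1$. Hence $m\le2$ and $P=d\le d_2$, and (L2) and (L3) yield $x_j(t)\ge\mu_j\exp(-K)\int_{t_2}^t(d_2-d)$. As $a_j\rho_j$ is large, it follows that $c_j\int_{t_2}^t(d_2-d)\le1/a_j$. By (10) again,
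$$u\ge-Y_j-\rho_{j-1}\ge gc_j(t-t_2)/2-C/a_j,$$
with $C$ independent of $K$. Since $c_j/\mu_j\approx1/a_j$, a large $K$ gives $t_3\le t_2+K/\mu_j$.

After $t_3$, and as long as $u>0$, we have $d=0$ and $x_j'=\mu_j(d_2-x_j)$. So (10) gives
$$u(t_3+v)\ge\frac5{a_j}+\frac{\rho_jd_2}2\big(1-\exp(-\mu_jv)\big)-c_jv-\frac4{a_j}-C\rho_{j-1}.$$
By concavity, this is positive for $0\le v\le v_0:=d_2\rho_j^2/8$. So $d=0$ on $[t_3,t_3+v_0]$. There $p_i$ and $H_i$ decay at rate $\mu_i\ge a_i$, and $\zeta_r$ decays at rate $\sigma_r>\mu_{r+1}$. The numbers $a_1,\dots,a_j$ are chosen after $\rho_j$, so $t_3+v_0$ is a strict $j$-reset. ∎

### 5.4 Cycles

Let $\Pi_j=\sum_{i\ge j}\rho_i(1-w_{i,j+1})$ be the number of servers that serve a type at least $j$ and have $e\le j$. Put $\theta_j=\gamma/(100n\mu_j)$ for $j<n$, and $\theta_n=a_n$. A burst begins when these servers are nearly used up.

**Lemma 9.** *Let $j<n$ and $\Pi_j(t_0)\le\theta_j$. Suppose that*
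$$\Gamma(v):=\int_{t_0}^{t_0+v}\sum_{r\ge j}c_r\zeta_r-\sum_{i\ge j}\rho_ip_i(t_0)\big(1-\exp(-\mu_iv)\big)\ge\frac{\gamma v}{10}$$
*whenever $\mu_jv\in[1/2,1]$. Then $d\ge d_{j+1}$ at some time in $[t_0,t_0+1/\mu_j]$.*

*Proof.* Let $v\le1/\mu_j$, suppose that $d<d_{j+1}$ on $[t_0,t_0+v)$, and put $A=\int_{t_0}^{t_0+v}d$. There is no inflow above level $j+1$, so $\sum_i\rho_i\sum_\ell w_{i,\ell}$ grows by at most $n\theta_j+C\rho_{j-1}$. Since $P\ge d$, the input in (L2) adds at least $\exp(-1)a_jA$ to $\rho_jp_j$. By (7) and $c_j\ll a_j$,
$$Z_j(t_0+v)\ge\Gamma(v)+a_jA/3-n\theta_j-C\rho_{j-1}.\tag{11}$$
Let $B(v)=\int_{t_0}^{t_0+v}Z_j$. By (6) and Lemma 5,
$$-\rho_{j-1}/\mu_j\le B\le2A/a_j+C\rho_{j-1}/a_j^2.$$
For $\mu_jv\ge1/2$, (11) therefore gives $B'\ge a_j^2B/6+\gamma/(30\mu_j)$. If this held up to $v=1/\mu_j$, we would get
$$Z_j\ge\frac\gamma{60\mu_j}\exp(a_j\rho_j/12)>\frac2{a_j},$$
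which contradicts Lemma 5. ∎

Let $(\mathrm C_j)$ be the condition that $\zeta_j\le\gamma+g$ and $a_ip_i\le\gamma/(20n)$ for all $i>j$.

**Proposition 10.** *Let $j<n$, let $s$ be a $j$-reset, and assume $(\mathrm C_j)$ on $[s,t]$. Then $[s,t]$ splits into cycles, the last of which may be truncated. A cycle starts with a filling phase, which lasts until $\Pi_j\le\theta_j$. It continues with a burst, which has length between $1/\mu_j$ and $C\rho_j^2$ and ends in a strict $j$-reset. For any subinterval $J$:*

1. *if $J$ lies in a filling phase, then $\int_Jd\le C\rho_{j-1}(1+a_j|J|)$;*
2. *if $\Pi_{j+1}\ge\theta_{j+1}$ on $J$, then $\int_Jd\le C\rho_j(1+a_{j+1}|J|)$.*

*Proof.* We use induction on $j$ and consider one cycle.

*The filling phase.* For $j=1$ we have $u=\Pi_1>0$, so $d=0$ and $p_1$ decreases. Let $j\ge2$. As long as $(\mathrm C_{j-1})$ holds, item 1 is item 2 for $j-1$. We check that $(\mathrm C_{j-1})$ cannot fail in this phase.

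First, item 1 and $P\le nd$ give $a_jp_j\le\gamma/(40n)+Ca_j\mu_j\rho_{j-1}<\gamma/(20n)$. Second, (L2) and (L3) give $\Delta y\ge-Ca_j\Delta t-C\rho_{j-1}$. By (7) and $Z_j-Z_{j-1}=c_{j-1}\zeta_{j-1}/\sigma_{j-1}$,
$$\Delta\zeta_{j-1}\le Ca_j^2\Delta t+Ca_j\rho_{j-1}.$$
Before it reaches $\gamma+g$, the function $\zeta_{j-1}$ must therefore stay above $\gamma$ on an interval of length $1/(Ca_j^2)$. On that interval $\int\zeta_{j-1}\le\int d+2/\sigma_{j-1}\le C\rho_{j-1}$, a contradiction. This proves item 1.

*The burst.* At the end $t_0$ of the filling phase, $\sum_{i\ge j}a_ip_i\le\gamma/20$. So $\Gamma(v)\ge\gamma v/2$ for all $v$. By Lemma 9, the first time $t_1\ge t_0$ with $d\ge d_{j+1}$ is at most $t_0+1/\mu_j$. By (11), $\int_{t_0}^{t_1}d\le C/a_j^2$, and hence $p_j(t_1)\le\omega$. As $m(t_1)\ge j+1$,
$$x_j(t_1)\ge j-1+d_2-\omega.$$
Also $H_j(t_1)\le\omega$, because $d<d_{j+1}$ earlier in the cycle. By Lemma 7 the path is $j$-locked at $t_1$. It stays so beyond $t'=t_1+1/\mu_j$, since $x_j$ decays at rate at most $\mu_j$. Lemma 8 then provides the strict reset that ends the burst.

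*What the burst delivers.* Suppose that $\Pi_{j+1}\ge\theta_{j+1}$ on $[t_1,t']$. Let $L$ be the total inflow into the types $i>j$ over this interval. We claim that $L>\omega\rho_j$.

Suppose not. Since $m\le j+1$, there is no inflow above level $j+2$. By (L5) and $\rho_j\le\theta_{j+1}$, we get $H_j(t')\le2\omega$. Since $P\ge d_2$, we also have $p_j(t')\ge0.6\,d_2$. So $x_j$ drops by at least $0.6\,d_2-3\omega\ge9\omega$, and
$$\Delta y\le-9\omega\rho_j+L+C\rho_{j-1}+Ca_{j+1}/\mu_j\le-7\omega\rho_j.$$
But (7) gives $\Delta y\ge-C/a_j$. This proves the claim.

*Item 2.* The total inflow into the types $i>j$ during $J$ is at most $C(1+a_{j+1}|J|)$. By the claim, $J$ meets at most $C(1+a_{j+1}|J|)/\rho_j$ cycles. Each burst contributes at most $C\rho_j^2$ to $\int_Jd$. The filling phases are bounded by item 1, using $\rho_{j-1}\le\rho_j^2$ and $\rho_{j-1}a_j\le\rho_ja_{j+1}$. ∎

### 5.5 Performance bounds

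**Proposition 11.** *Suppose that a regular path has an $(n-1)$-reset at or before time $s$, and that $\bar y_n(s)\ge-1$. Then every interval of length $1/4$ after $s$ contains a strict $(n-1)$-reset. From $s+1/4$ on, we have $y\ge n-1+2\omega$.*

*Proof.* By Lemma 5 and the choice of $a_n$, condition $(\mathrm C_{n-1})$ always holds. After $s$ we also have $\zeta_{n-1}\ge\gamma/2$. By (6), every interval $J$ of length $1/8$ after $s$ has
$$\int_Jd\ge\gamma/16-2/\sigma_{n-1}\ge\gamma/20.$$
Apply Proposition 10 with $j=n-1$. By item 1, $J$ is not contained in a filling phase, which proves the first claim. By item 2, $J$ contains a time with $\Pi_n<a_n$. By (L3), $\Pi_n$ grows at rate at most $a_n$. So $\Pi_n\le2a_n$ from $s+1/4$ on, and
$$y\ge n(\rho_n-2a_n)-\bar P\ge n-1+2\omega.\qquad∎$$

## 6 The system with $N$ servers

The $a_i$ and $\rho_i$ are now fixed, and constants may depend on them. Resets of the finite system are defined by the same formulas as above.

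### 6.1 Persistence

A sample path is *good* at time $t$ if $y(t)>n-1+\omega$, $w_{n-1,n+1}(t)<1-\omega$, no estimate has risen above $n+1$, and $[t-1,t]$ contains an $(n-1)$-reset.

**Lemma 12.** *There exist $\tau_0,\varepsilon_0,T_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. A $\tau_0$-quiet path on $[s,t]$ that has $|\bar y_i(s)|\le n+1$ for all $i$, and is good on $[s,s+T_0]$, is good on $[s,t]$.*

*Proof.* Otherwise, take counterexamples with $\tau,\varepsilon\to0$ and $T_0\to\infty$. Shift time so that each stops being good at time $0$. By (2) the $\beta_i$ are bounded, and so no estimate has risen above $n+1$ up to and including time $0$.

Proposition 4 gives a bounded limit path on $(-\infty,0]$. It is regular by Lemma 5, and it has an $(n-1)$-reset in $[-3,-2]$. By Lemma 7 and Proposition 11, it has $w_{n-1,n+1}(0)<1-\omega$ and $y(0)\ge n-1+2\omega$, as well as a strict reset in $[-1/2,-1/4]$. The approximating paths are then good at time $0$ and just after, a contradiction. ∎

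### 6.2 The system started empty

*Proof of Theorem 1.* Consider $\varepsilon$-quiet paths from the empty state, with $\varepsilon\to0$. Initially $\beta_i=-\lambda(1-\varepsilon^2)\rho_i/\varepsilon$. Shift time so that the solution of $\beta_n'=-\mu_n\beta_n/(1-\varepsilon^2)$ with this initial value equals $-\gamma$ at time $0$.

As long as $X_0>0$, all jobs go to servers with $e=0$, so $y=0$. Before time $-1$, (2) then keeps $d$ below a negative constant. In turn, Step 2 of Proposition 4 with $\ell=1$ keeps $X_0$ positive. That step needs no upper bound on $I$ here, because the error in the count of idle updates is relative.

So $y=0$ until time $-1$. As $\mu_i>\mu_n$, the $\beta_i$ with $i<n$ are $o(1)$ on $[-2,-1]$. Apply Proposition 4 from time $-2$ on, stopping the paths if $w_{n-1,n+1}$ reaches $1-\omega$. Up to time $0$, the limit path has $y=0$ and $d=\gamma(1-\exp(-\mu_nt))$.

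At time $0$ we have $\zeta_r<0$ for $r<n$, and (6) gives $\sum_{r\le n}c_r\zeta_r=\gamma\mu_n/a>0$. So $\sum c_r\zeta_r^-<\gamma$, and $d\ge0$ from then on by the proof of Lemma 5. While $u>0$ we thus have $d=0$, $p_i=W_i=0$, $y=1-u$ and $y'\le\gamma<1/2$. This lasts beyond time $1$. At time $1$ the path is therefore regular and has an $(n-1)$-reset.

By Lemma 7 the paths are not stopped in bounded time. Since $\bar y_n(t)\ge-(\gamma/a_n)\exp(-\mu_nt)$, Proposition 11 applies after a fixed time. Hence, for small enough $\varepsilon\le\min(\tau_0,\varepsilon_0)$, every $\varepsilon$-quiet path satisfies the hypotheses of Lemma 12 at a time that does not depend on $N$.

Fix such an $\varepsilon$. By Lemma 3, for some $c>0$ the path is $\varepsilon$-quiet up to time $\exp(cN)$ with probability at least $1-\exp(-cN)$. It then stays good, and $I=O(\varepsilon)$ by (2). So $\bar Q_N=y+1-I>n$. ∎

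### 6.3 The stationary system

Let $n=2$. We first identify the limit paths that respect the predicted bound.

**Lemma 13.** *The only bounded limit path on $\mathbb R$ with $W_1=W_2=0$ is the equilibrium $\beta_i=0$, $p_i=d=\gamma$, $u=0$.*

*Proof.* Such a path is regular and has $y\le1$. If $d$ reached $d_2$, the path would be $1$-locked, and Lemma 8 and Proposition 11 would give $y>1$. So $d<d_2$.

Suppose that $d$ vanishes somewhere. It cannot vanish on a half-line, because $y'\ge\gamma$ there. So there is a $t_0$ with $d(t_0)=0$ and $d>0$ just after. Then $u(t_0)=0$, and (8) gives $a_1p_1\le c_1\zeta_1+\gamma$ at $t_0$. For $\mu_1v\in[1/2,1]$ we have $1-\exp(-\mu_1v)\le0.8\,\mu_1v$ and $\exp(-\sigma_1v)\ge0.9$. Hence $\Gamma(v)\ge(0.2\,\gamma-a_2)v\ge\gamma v/10$. By Lemma 9, $d$ reaches $d_2$, a contradiction.

So $0<d<d_2$, $P=d$ and $y=1-\sum\rho_ip_i$. Now (L1) and (L2) form a linear system around the equilibrium. An eigenvalue $z=\mathrm i\nu$ with $\nu\ge0$ would satisfy $zG(z)^2=1$, so $\nu>0$.

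Since $|\sqrt z\,a_2/(z+\mu_2)|\le\sqrt{a_2}$, the number $\sqrt z\,a_1/(z+\mu_1)$ would be within $\sqrt{a_2}$ of $\pm1$. Its argument is $\pi/4-\arctan(\nu/\mu_1)$, which forces $\nu\in[\mu_1/2,2\mu_1]$. But its squared modulus is then at least $2a_1\rho_1/5$, which is large. So no eigenvalue lies on the imaginary axis, and the equilibrium is the only bounded solution. ∎

*Proof of Theorem 2.* We choose $\varepsilon$ in Steps 2 and 3. Suppose that the expected fraction of servers with $q\ge3$ tends to zero along a subsequence. Below, "w.h.p." means with probability tending to one along it.

*Step 1: the fraction with $e\ge3$ also tends to zero.* Constants in this step may depend on $\varepsilon$. Take $h$ so small that w.h.p. at most $N/4$ events occur in $[0,h]$. Condition on the initial state and on all assignments and updates up to time $h$. W.h.p., at least $N/2$ servers started with $q\le2$, received no job and sent no update. These servers are conditionally independent, and each is idle at time $h$ with probability bounded below. By stationarity, $I\ge c$ w.h.p.

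The fraction $\phi$ of servers with $e=q$ has drift at least $\varepsilon^{-2}(I-\phi)-C\phi$ and fluctuations $O(N^{-1/2})$. So w.h.p. at least $c'N$ servers have $e=q\le2$. In such a state, a job is sent to a server with $e\ge2$ only if the lowest estimate is $2$. It then creates a queue of length $3$ with probability at least $c'$.

In stationarity, queues pass from length $2$ to $3$ at the same rate as from $3$ to $2$, and this rate is $o(N)$. So jobs are sent to servers with $e\ge2$ at rate $o(N)$. Servers therefore enter and leave $\{e\ge3\}$ at rate $o(N)$. A server with $e\ge3$ and $q\le2$ would, without arrivals, leave this set within one time unit with probability bounded below. The claim follows.

Let $\mathcal U_N$ be the set of states that occur at the midpoint of an $\varepsilon$-quiet path of length $2/\varepsilon$ on which the fraction with $e\ge3$ never exceeds $\varepsilon^3$. The total jump rate is $O(N)$, so the claim and Lemma 3 give $\pi_N(\mathcal U_N)\to1$.

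*Step 2: a small perturbation leads from $\mathcal U_N$ to a good path.* Let $\varepsilon\to0$. By (2), Proposition 4 and Lemma 13, the paths that define $\mathcal U_N$ converge to the equilibrium.

Continue the first half of such a path from its midpoint, time $0$, with one change. During $[0,\chi]$, a starting job is of type $2$ with probability $\varepsilon a_2(1+\varepsilon)$, at the expense of the short jobs. Proposition 4 applies to $\varepsilon$-quiet continuations, with the extra term $f=a_2\mathbf 1_{[0,\chi]}$ in (L1) for $i=2$. While $0<d<d_2$, the limit satisfies
$$d'=a\Big(c_1(\zeta_1-d)+\gamma-d+\sum_ia_i(d-p_i)\Big)+f,$$
$$\zeta_1'=\sigma_1(d-\zeta_1)+\frac{\sigma_1f}{\sigma_1-\mu_2},\qquad p_i'=\mu_i(d-p_i).$$
Use the variables $d-\gamma$, $\zeta_1-\gamma$ and $(d-\gamma)/2-(p_i-\gamma)$. In these variables the system has nonnegative off-diagonal coefficients and nonnegative forcing, because $c_1\ll a$ and $\mu_i\ll a^2$. So the variables stay nonnegative, and $d'\ge a^2(d-\gamma)/4+f$.

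Hence $d$ reaches $d_2$ at a finite time $t_1$, and $t_1>\chi$ if $\chi$ is small. At $t_1$ the path is regular and $1$-locked, with $H_1=0$. So Lemmas 7 and 8 and Proposition 11 apply. For $\varepsilon$ small in terms of $\chi$, every $\varepsilon$-quiet continuation thus satisfies the hypotheses of Lemma 12 at time $T=t_1+2$.

*Step 3: comparison of costs.* Let $M=\exp(c\tau_0^2\varepsilon^2N/2)$, with $c$ from Lemma 3. Start from any state in $\mathcal U_N$. By Lemmas 3 and 12, the perturbed system is good on $[T,M]$ with probability at least $1/2$. A good path has $y>1+\omega$, so it lies outside $\mathcal U_N$.

Each perturbed start costs relative entropy at most $C\varepsilon^3$. We do not perturb the omitted servers of Section 4.1, so the expected number of perturbed starts is at most $(\chi/\varepsilon+3)N$. The total relative entropy is thus $\mathcal H\le C(\chi+\varepsilon)\varepsilon^2N$.

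An event with perturbed probability at least $1/2$ has original probability at least $\exp(-2\mathcal H)/4$. We choose $\chi$, and then $\varepsilon$, so small that this bound is at least $M^{-1/2}$ for large $N$.

Consider the stationary system. For integers $0\le k\le M/T$, take the event that it is in $\mathcal U_N$ at time $kT$ and outside $\mathcal U_N$ during $[kT+T,kT+M]$. These events are disjoint, so
$$(M/T)\,\pi_N(\mathcal U_N)\,M^{-1/2}\le1.$$
Hence $\pi_N(\mathcal U_N)\to0$, which contradicts Step 1. ∎

## 7 Conclusion and future work

The queue at the cavity does not in general describe the pull policy, even for hyperexponential job sizes. Under (1), the predicted maximum queue length can be exceeded in steady state. If also $\delta_1\ge1/2$, the system started empty can exceed it by any amount, for an exponentially long time. Our distributions have widely separated phases, so there is no conflict with the simulations in [6].

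Several questions remain open.

- We have not shown that the *stationary* mean queue length is unbounded. This would require ruling out other, more stable attractors with short queues.
- The assumption $\delta_1\ge1/2$ enters only through $\bar P<1$. It would be interesting to remove it, and to treat update rates below the range (1).
- The load in Theorem 1 depends on $n$. The worst case over all job size distributions at a given load is unknown.
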